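# Dual Graph Refinement Reaches the Statistical Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual graph methods assume that both the samples and the features of a data matrix lie on low-dimensional manifolds. Both graphs must be learned from the same noisy matrix, so it is unclear what the second can add. We show that each graph can sharpen the other until the statistical limit is reached. Our polynomial-time algorithm matches exhaustive least squares co-clustering up to logarithmic factors, unless the clean matrix has an approximately equitable partition. We prove that an arbitrarily small random multiscale perturbation of any Hölder kernel removes this obstruction. Such matrices can therefore be estimated at the minimax rate in polynomial time, despite the known worst-case computational barrier. On the same random model, every method invariant under rotations of the features loses a polynomial factor in both denoising and clustering, whatever its running time. Conversely, equitable partitions yield lower bounds for low-degree polynomials.**

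***Index Terms*— Dual graph regularization, feature manifold, co-clustering, graphon estimation, smoothed analysis.**

## I. Introduction

Many methods for clustering high-dimensional data begin with a graph joining similar samples. Dual graph methods add a graph joining similar features [9]. Yin *et al.* [22] brought this idea to low-rank representation, arguing that noise may hide structure in one space while leaving it visible in the other. Their evidence for the advantage is experimental, and their theorem concerns the convergence of a solver.

However, the idea looks circular. A good feature graph would remove noise from the samples, but learning it seems to require clean data. Existing theory is also discouraging. The optimal co-clustering estimator takes exponential time [5], [6], and low-degree polynomials cannot match it on Hölder kernels [14]. In unstructured block models, low-degree bounds indicate that one side helps the other only if it can already be clustered alone [4].

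In this paper, we show that manifold structure breaks the circle. Averaging over a coarse feature graph lets us refine the data graph, which in turn lets us refine the feature graph. Write $M$ for the clean matrix and $G,Z$ for the averaging operators of the two graphs. The process can stall only when $GM\approx MZ$.

Our contributions are as follows.

1) For every matrix whose rows and columns are doubling sets, we attain the least squares error bound in polynomial time, up to logarithms and one explicit obstruction (Theorem 1).
2) We prove that the obstruction disappears from *every* Hölder kernel after a small random perturbation. This gives the optimal rate (Theorem 2).
3) We prove unconditionally that one-sided methods cannot do the same (Theorem 4), and give a low-degree converse for the obstruction (Theorem 5).

Table I summarizes the comparison.

**TABLE I.** Error per entry, up to logarithms, for the random kernel of Theorem 4. Here $\beta$ is smoothness divided by dimension, and $\Gamma=n/\sigma^2\le n^\beta$.

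| Method | Time | Error |
|---|---|---|
| Any one-sided denoiser | unlimited | $\ge\Gamma^{-1+1/(2\beta+1)}$ |
| Any one-sided clustering | unlimited | $\ge\Gamma^{-1+1/(2\beta+1)^2}$ |
| Algorithm 1, both tasks | polynomial | $\le\Gamma^{-1}$ |
| Any denoiser | unlimited | $\ge\Gamma^{-1}$ |

Section II reviews earlier work and Section III defines the model. Section IV presents the algorithm and its guarantees, Section V the lower bounds, and Section VI our conclusions. The Appendix proves the theorems.

## II. Related Work

### A. Matrix and Graphon Estimation

For a $d\times n$ matrix with noise variance $\sigma^2$, least squares over $L\times K$ block matrices pays the approximation error plus $\sigma^2(KL+n\log K+d\log L)$, up to constants [5]. This yields the minimax rates for Hölder graphons [6].

Singular value thresholding [2] is efficient, but its rate is $\Gamma^{-2\beta/(2\beta+1)}$ [21]. Xu [21] conjectured that it is optimal in polynomial time. Luo and Gao [14] proved low-degree lower bounds strictly above the minimax rate. Two-sided nearest neighbors are minimax in an intermediate regime, but their guarantee contains a term of order at least $n^{-1/2}$ [18]. For a perturbed Lipschitz kernel on $[0,1]^2$ with $\sigma=1$, we improve the spectral rate $n^{-2/3}$ to $n^{-1}$, up to logarithms.

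### B. Alternating and Recursive Refinement

Alternating between row and column geometry is an established practice in co-manifold learning [7], [16]. Two-sided updates have been analyzed for bipartite block models [23] and monotone matrices [15]. Our splitting step draws on recursive spectral partitioning [12], [13], [20].

Equitable partitions are the fixed points of color refinement [8], and Theorem 2 is a statistical analogue of the success of refinement on random graphs [1]. Ng [17] used rotation invariance to prove lower bounds in supervised learning. Our low-degree bound uses the cumulant method of Schramm and Wein [19].

## III. Dual Manifold Model

### A. Observations and Graphs

Let $M\in[-1,1]^{d\times n}$ have columns $m_j$, where $n,d\ge2$, and put $\ell=\log(nd)$. We consider two models.

* *Gaussian model.* We observe $X=M+E$, where $E$ has independent $N(0,\sigma^2)$ entries.
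* *Sampling model.* Each entry is observed an independent Poisson$(\rho)$ number of times. Observations are independent, lie in $[-1,1]$, and have mean $M_{ij}$. We set $\sigma^2=1/\rho$.

Throughout, $\sigma$ is known and $1/(nd)\le\sigma^2\le\min(n,d)$. The constants $c,C>0$ may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{dist}$ for the root mean square distance between two rows or two columns of $M$.

A set is *$D$-doubling*, where $D\ge2$, if each of its subsets is a union of $D$ sets of at most half that subset's diameter. Our dual manifold hypothesis is that the rows of $M$ and the columns of $M$ are both $D$-doubling. No differentiability is required.

Our graphs are unions of cliques, called cells. A data graph is represented by the orthogonal projection $Z$ with $Z_{jj'}=1/|S|$ when $j,j'$ share a cell $S$, and $Z_{jj'}=0$ otherwise. A feature graph $G$ is defined likewise on the rows. For a matrix $A$ with columns $a_j$, the $k$-means cost of $Z$ is

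$$\operatorname{cost}_A(Z)=\|A-AZ\|_F^2=\tfrac12\sum_{j,j'}Z_{jj'}\|a_j-a_{j'}\|^2.\tag{1}$$

We measure clustering error by $\operatorname{cost}_M(Z)$, the cost on the *clean* data. If the samples form classes at mutual Euclidean distance at least $\Delta$, then by (1) at most $2\operatorname{cost}_M(Z)/\Delta^2$ samples lie outside the largest class of their cell.

Let $\mathrm{OPT}_{K,L}$ be the minimum of $\|M-GMZ\|_F^2$ over $Z$ with at most $K$ cells and $G$ with at most $L$ cells.

### B. Equitable Pairs

For $\kappa\in(0,1)$, call $(G,Z)$ *$\kappa$-equitable* if

$$\|GM-MZ\|_F^2\le\kappa\|M-GMZ\|_F^2.\tag{2}$$

When $GM=MZ$, averaging over either graph erases all variation within the cells of the other.

### C. Perturbed Hölder Kernels

Fix an integer $r\ge1$ and $\alpha\in(0,1]$. Put $\beta=\alpha/r$, $\theta=2^{-\alpha}$ and $N_h=2^{rh}$, so that $\theta^h=N_h^{-\beta}$. The *level-$h$ cubes* are the $N_h$ dyadic cubes of side $2^{-h}$ in $[0,1]^r$.

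Let $f_0:[0,1]^r\times[0,1]^r\to[-\frac12,\frac12]$ oscillate by at most $\theta^h$ on every product of two level-$h$ cubes. After scaling, every $\alpha$-Hölder function qualifies. For a fixed $0<\delta\le(1-\theta)/2$, let

$$M_{ij}=f(u_i,v_j),\qquad f=f_0+\delta\sum_{h\ge1}\theta^h\xi_h.\tag{3}$$

Here $\xi_h$ equals an independent uniform sign on each product of level-$h$ cubes. The points $u_i,v_j$ are independent and uniform. Neither $f$ nor these points is known. Note that $f$ also has oscillation $O(\theta^h)$ at level $h$.

## IV. Learning the Two Graphs

### A. Independent Copies

A centered variable $\zeta$ has *type $(s,b)$* if $\mathbb Ee^{t\zeta}\le e^{s^2t^2}$ whenever $|t|b\le1$. For any $T'$, we can produce $T'$ independent noisy copies of $M$, each with independent noise entries of type $(s,b)$, where $s^2=T'\sigma^2$.

In the Gaussian model, take $X+s(W_t-\bar W)$, where $W_1,\dots,W_{T'}$ are independent standard Gaussian matrices with average $\bar W$. Here $b=0$.

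In the sampling model, assign each observation to a random copy, and multiply the sum of the observations of each entry by $s^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we may take $b=s^2$.

### B. Refinement Step

We use a polynomial-time constant-factor approximation for $k$-means in finite metrics, with multiplicities allowed [11]. It also applies to Euclidean $k$-means, since restricting centers to data points loses a factor of two.

Put $R=D^{h_*+3}(1+\lceil\log_2(nd)\rceil)$, where $h_*$ depends only on $\kappa$. Given $G$ with $L'$ cells and $Z$ with at most $K$ cells, $\mathrm{Refine}(G,Z,K)$ has three steps.

1) *Compress.* Discard the cells of $G$ with fewer than $g=b\sqrt{K/(L'n)}$ rows. Let $Q$ have one row $\mathbf 1_I^T/\sqrt{|I|}$ for each remaining cell $I$. Multiply four fresh copies by $Q$ to obtain $Y_1,\dots,Y_4$. They have mean $A=QM$ and independent noise entries of type $(s,b')$, where $b'=b/\sqrt g$, or $b'=0$ if $b=0$. Put

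$$\tau_m=C\ell^5\big(s^2\sqrt{L'm}+s^2m+b'^2\big).\tag{4}$$

2) *Split.* For each cell $S$ of $Z$, let $\widehat H$ be the symmetric part of $Y_{1,S}^TY_{2,S}$. Keep the positive eigenvalues among its $R$ largest to obtain $\widehat H_R$. Split $S$ by approximate $R$-means on vectors with Gram matrix $\widehat H_R$.

3) *Merge.* Let the resulting cells have sizes $w_a$ and centroids $\hat\mu_a,\hat\mu'_a$ in $Y_3,Y_4$. For $a\ne a'$, define edge lengths by

$$\omega_{aa'}^2=2\big[\langle\hat\mu_a-\hat\mu_{a'},\hat\mu'_a-\hat\mu'_{a'}\rangle+\tau_1(w_a^{-1}+w_{a'}^{-1})\big]_+.$$

Merge the cells by approximate $K$-means in the shortest-path metric, with multiplicities $w_a$.

Applying the same procedure to $M^T$ refines a feature graph.

### C. Overall Algorithm

**Algorithm 1** Dual Graph Refinement

**Input:** the observations and $K,L,D,\kappa$. Set $T=\lceil C\ell\rceil$.

**For** $J=1,\dots,\min(K,L)$:

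1) Starting from one cell, apply $\mathrm{Refine}(I_d,\cdot,J)$ a total of $T$ times to obtain $Z_0$. Obtain $G_0$ symmetrically.
2) For $t=0,\dots,T-1$, set $Z_{t+1}=\mathrm{Refine}(G_t,Z_t,K)$. Symmetrically, use $Z_t$ to refine $G_t$ into $G_{t+1}$ with at most $L$ cells.
3) Record all pairs $(G_t,Z_{t+1})$ and $(G_{t+1},Z_t)$.

**Output:** with fresh copies $X',X''$, the recorded pair for which $\widehat M=GX'Z$ is closest to $X''$ in Frobenius norm.

Runs with different $J$ share copies, so $T'=16T+2$ suffices.

### D. Complexity Analysis

The algorithm makes $O(\ell\min(K,L))$ calls to Refine. Each uses matrix products, eigendecompositions, shortest paths and approximate $k$-means on at most $\max(n,d)$ points. The number of arithmetic operations is polynomial, with an exponent independent of $D$.

### E. Error Analysis

*Theorem 1:* Fix $\kappa\in(0,1)$, and suppose that the rows and the columns of $M$ are $D$-doubling. Let $\Lambda=(D\ell)^C$ with $C=C(\kappa)$ sufficiently large, and put

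$$W=\min_{J\le\min(K,L)}\big\{\mathrm{OPT}_{J,J}+\sigma^2(\sqrt{Jnd}+n+d)\big\}.$$

Let $\mathrm{Eq}$ be the largest value of $\|M-GMZ\|_F^2$ not exceeding $\Lambda W$ among $\kappa$-equitable pairs with at most $L$ and $K$ cells. Set $\mathrm{Eq}=0$ if there is none. In either observation model, with probability at least $1-1/(nd)$,

$$\|\widehat M-M\|_F^2\le C\,\mathrm{OPT}_{K,L}+\Lambda\sigma^2(KL+n+d)+3\,\mathrm{Eq}.\tag{5}$$

The columns of $\widehat M$ are constant on the cells of the output $Z$, so (5) also bounds the clustering error. Its first two terms are the least squares bound, up to the factor $\Lambda$. Our main result shows that the third is typically harmless.

*Theorem 2:* Let $M$ follow (3), with $n/8\le d\le8n$ and $\sigma\ge1$. Put

$$\varepsilon^2=(\sigma^2/n^2)^{\alpha/(\alpha+r)}+\sigma^2/n.$$

There are constants $c,C,\kappa$, depending only on $r,\alpha,\delta$, such that the following hold for every $f_0$ and all $n\ge C$.

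1) In either observation model, Algorithm 1 with $K=L=\lceil\varepsilon^{-1/\beta}\rceil$ and $D=\lceil C\ell^4\rceil$ satisfies
$$\|\widehat M-M\|_F^2\le\ell^C\varepsilon^2nd$$
with probability at least $1-2/(nd)$.
2) In the Gaussian model, every estimator has expected squared error at least $c\varepsilon^2nd$, even if it knows $f_0$.

A deterministic condition also removes the obstruction. It is a variant of the mixed Hölder condition of [7].

*Corollary 3:* In Theorem 1, take $\kappa=1/2$. Suppose that for some $\gamma\in(\frac12,1]$ and all indices,

$$|M_{ij}-M_{i'j}-M_{ij'}+M_{i'j'}|\le A_0\big(\operatorname{dist}(i,i')\operatorname{dist}(j,j')\big)^\gamma.$$

If $\Lambda W<nd\,(2A_0^2)^{-1/(2\gamma-1)}$, then $\mathrm{Eq}=0$.

*Proof:* Let a $\frac12$-equitable pair have error $xnd$. Applying (1) on both sides and then Jensen's inequality gives $\|(I-G)M(I-Z)\|_F^2\le A_0^2x^{2\gamma}nd$. By (2) and identity (8) below, the left side is at least $xnd/2$. Hence $x=0$ or $x^{2\gamma-1}\ge1/(2A_0^2)$. □

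## V. Comparison With Other Methods

This section uses the Gaussian model.

### A. One-Sided Methods

A clustering rule is *one-sided* if its output has the same law on $X$ and $OX$ for every orthogonal $O$. A denoiser is one-sided if $\widehat M(OX)$ has the law of $O\widehat M(X)$.

These classes include PCA, singular value thresholding, $k$-means, and spectral clustering on any Euclidean neighbor graph. They also include sparse, low-rank and data-graph regularized self-representation with a Frobenius or $\ell_{2,1}$ error term.

*Theorem 4:* Let $M$ follow (3) with $f_0=0$, $4n\le d\le8n$ and $\sigma\ge1$. Put $\Gamma=n/\sigma^2$. For some $C=C(r,\alpha,\delta)$ and all $n\ge C$:

1) Every one-sided denoiser satisfies
$$\mathbb E\|\widehat M-M\|_F^2\ge\ell^{-C}\,\Gamma^{-1+1/(2\beta+1)}\,nd.$$
2) If $\Gamma\le n^\beta$, every one-sided clustering rule with at most $n/4$ cells satisfies
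$$\mathbb E\operatorname{cost}_M(Z)\ge\ell^{-C}\,\Gamma^{-1+1/(2\beta+1)^2}\,nd.$$

When $\Gamma\le n^\beta$, Theorem 2 gives error $\ell^C\Gamma^{-1}nd$ for both tasks on the same matrices.

### B. Low-Degree Methods

Suppose that $GM=MZ$, and that each graph has $K$ cells of equal size. Put $H=M-GMZ$. Let $a(i)$ and $a'(j)$ be the cells of row $i$ and column $j$, and define

$$\widetilde M_{ij}=(GMZ)_{ij}+c_{a(i)a'(j)}H_{\pi(i)\pi'(j)}.$$

The $c_{aa'}$ are uniform signs, and $\pi(i),\pi'(j)$ are uniform in the cells of $i,j$, all independently.

*Theorem 5:* Suppose that $|H_{ij}|\le\lambda$ for all $i,j$, where

$$\lambda^2\le\frac{\sigma^2\sqrt{K/(nd)}}{2(p+1)^{12}}.$$

If the entries of $\widehat M$ are polynomials of degree at most $p$ in $\widetilde M+E$, then

$$\mathbb E\|\widehat M-\widetilde M\|_F^2\ge\|H\|_F^2-2^{13}nd\lambda^4/\sigma^2.$$

For example, let $(GMZ)_{ij}=(a(i)+a'(j))/(4K)$ and $H=\lambda xy^T$, where the sign vectors $x,y$ are balanced on every cell. Take the largest permitted $\lambda$, and suppose $\lambda\le1/(16K)$. The columns of $\widetilde M$ then lie in two bi-Lipschitz copies of a subset of the line, as do the rows. So $D=O(1)$ and $\mathrm{OPT}_{2K,2K}=0$. Yet for large $nd$ the error is at least $c\sigma^2\sqrt{Knd}/(p+1)^{12}$. This is evidence that the last term in (5) cannot be removed by an efficient algorithm.

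## VI. Conclusion and Future Work

A feature graph learned from the data can carry information that no rotation-invariant method can use. Alternating it with the data graph reaches the statistical limit unless an approximately equitable pair intervenes, and random multiscale perturbations exclude such pairs.

Our guarantees concern Algorithm 1, and we have not optimized their logarithmic factors. Whether the convex program of [22] achieves the same rates when its graphs are repeatedly rebuilt remains open.

## Appendix

### A. Proof of Theorem 1

*Lemma 6:* Let $B$ be a fixed matrix with $m\le nd$ columns and at most $L'\le nd$ rows. Let $E,E'$ have the same size, with all entries independent and of type $(s,b')$. Let $\widehat H$ be the symmetric part of $(B+E)^T(B+E')$. With probability at least $1-(nd)^{-C}$, where $C$ can be made arbitrarily large,

$$\tfrac12B^TB-\tau_mI\preceq\widehat H\preceq\tfrac32B^TB+\tau_mI,\tag{6}$$

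and each row of $E$ has squared norm $O(\ell^4(s^2m+b'^2))$.

*Proof:* Take $q=\lceil C\ell\rceil$, and write $\|\cdot\|_q$ for the $L_q$ norm of the spectral norm. The matrix Rosenthal inequality [3, Theorem A.1], after symmetrization and dilation, states that independent centered matrices satisfy

$$\Big\|\sum S_i\Big\|_q\le C\sqrt{qV}+Cq\big(\mathbb E\max_i\|S_i\|^q\big)^{1/q},$$

where $V=\max(\|\sum\mathbb ES_iS_i^T\|,\|\sum\mathbb ES_i^TS_i\|)$. For this $q$, a maximum over polynomially many terms costs only a constant factor.

Each noise entry has variance at most $2s^2$ and $L_q$ norm at most $Cq(s+b')$. For a projection $P$ of rank at most $m$, write $PE=\sum E_{ij}Pe_ie_j^T$. Then $V\le2s^2m$, so

$$\|PE\|_q\le C\ell^2(s\sqrt m+b').$$

In particular, this bounds each row of $E$. Next write $E^TE'$ as a sum of outer products of rows. Now $V\le4L'ms^4$, so $\|E^TE'\|_q$ has the order in (4).

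Finally, let $P$ project onto the range of $B$, and use

$$|\langle Bx,(E+E')x\rangle|\le\tfrac12\|Bx\|^2+\tfrac12\|P(E+E')x\|^2.$$

Markov's inequality completes the proof. □

*Lemma 7:* With probability at least $1-(nd)^{-C}$, the graph $Z'=\mathrm{Refine}(G,Z,K)$ satisfies

$$\operatorname{cost}_{GM}(Z')\le\tfrac\kappa4\operatorname{cost}_M(Z)+C\,\mathrm{OPT}_{K,d}+(D\ell)^C\sigma^2(\sqrt{L'Kn}+n).\tag{7}$$

*Proof:* The split and merge steps use fresh copies. A union bound therefore lets us assume (6) in each application below.

*Geometry.* Let $V_S$ be the cost of a cell $S$ in $M$, and put $z^2=V_S/|S|$. Divide $S$ into the ball of radius $z$ around its centroid and the shells with radii $2^{i-1}z$ and $2^iz$, for $1\le i\le\lceil\log_2n\rceil$. Apply doubling $h_*+3$ times to each part.

This gives at most $R$ pieces. The piece containing $m_j$ has squared diameter at most $4^{-h_*-1}\max(z^2,\|m_j-\bar m_S\|^2)$. Their total cost is thus at most $4^{-h_*}V_S$. Since $Q$ is a contraction, the optimal $R$-means cost $v$ of $A_S$ obeys the same bound.

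*Split.* Write $H=A_S^TA_S$ and $\tau=\tau_{|S|}$. Let $P^*$ be the averaging projection attaining $v=\operatorname{tr}((I-P^*)H)$, and let $P$ be the computed projection.

By (6), $\widehat H_R\preceq\widehat H+\tau I\preceq\frac32H+2\tau I$. Take the trace of this inequality on the range of $(I-P^*)\widehat H_R(I-P^*)$, which has dimension at most $R$. Together with the approximation guarantee, this gives

$$\operatorname{tr}((I-P)\widehat H_R)\le C\operatorname{tr}((I-P^*)\widehat H_R)\le C(v+R\tau).$$

Let $P+\Pi$ project onto the sum of the ranges of $P$ and $P^*$. Then $\Pi$ is a projection of rank at most $R$, and

$$\operatorname{tr}((I-P)H)\le v+\operatorname{tr}(\Pi H)\le v+2\operatorname{tr}(\Pi\widehat H_R)+2\operatorname{tr}(\Pi(\widehat H-\widehat H_R))+2R\tau.$$

The eigenvalues of $H$ after the first $R$ sum to at most $v$. By (6), the last trace is therefore at most $\frac32v+R\tau$. Since $\Pi\preceq I-P$, the split cell has cost at most $C(v+R\tau)$ in $A$. The total cost $F$ after splitting satisfies

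$$F\le C4^{-h_*}\operatorname{cost}_M(Z)+CR\sum_S\tau_{|S|}.$$

*Merge.* Let $\mu_a$ be the centroids in $A$. Apply (6) with $m=1$ to centroid differences divided by $(w_a^{-1}+w_{a'}^{-1})^{1/2}$. This gives

$$\|\mu_a-\mu_{a'}\|^2\le\omega_{aa'}^2\le3\|\mu_a-\mu_{a'}\|^2+4\tau_1(w_a^{-1}+w_{a'}^{-1}).$$

The shortest-path metric obeys both inequalities too.

Assign each $\mu_a$ to its nearest optimal $K$-means center for $A$, at distance $z_a$. Then $\sum w_az_a^2\le2F+2\,\mathrm{OPT}_{K,d}$. In each group choose a representative minimizing $\phi_a=z_a^2+\tau_1/w_a$. Every $a$ is within squared distance $12\phi_a$ of its representative.

The metric optimum is therefore at most $12\sum w_a\phi_a$. The metric dominates the true centroid distances, and there are at most $\min(RK,n)$ cells. Hence

$$\operatorname{cost}_A(Z')\le C\big(F+\mathrm{OPT}_{K,d}+\tau_1\min(RK,n)\big).$$

The discarded rows add at most $L'gn=b\sqrt{L'Kn}$ to $\operatorname{cost}_{GM}(Z')$. Moreover,

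$$Kb'^2=b\sqrt{L'Kn},\qquad\sum_S\sqrt{|S|}\le\sqrt{Kn},\qquad\min(RK,n)\le\sqrt{RKn}.$$

Since $b\le s^2\le C\ell\sigma^2$, taking $h_*$ large proves (7). □

*Proof of Theorem 1:* Assume (7) for all calls, and consider the run whose $J$ attains $W$. Put

$$F_t=\max(\|M-G_tM\|_F^2,\|M-MZ_t\|_F^2).$$

The initial cost is at most $nd$. Iterating (7) with $G=I_d$, and symmetrically for rows, gives $F_0\le(D\ell)^CW$.

For any pair $(G,Z)$, let $x,y,z$ be the squared Frobenius norms of the mutually orthogonal matrices $GM(I-Z)$, $(I-G)MZ$ and $(I-G)M(I-Z)$. Then

$$\begin{aligned}\|GM-MZ\|_F^2&=x+y,&\|M-GMZ\|_F^2&=x+y+z,\\ \|M-MZ\|_F^2&=x+z,&\|M-GM\|_F^2&=y+z.\end{aligned}\tag{8}$$

Apply this to $(G_t,Z_{t+1})$. We have $y+z\le F_t$. Lemma 7 gives $x\le\kappa F_t/4+\nu$, where

$$\nu=C\,\mathrm{OPT}_{K,L}+(D\ell)^C\sigma^2(KL+n+d).$$

So this pair has error at most $2F_t+\nu$. If it is not $\kappa$-equitable, then $z\le(1-\kappa)(x+F_t)$, and

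$$\|M-MZ_{t+1}\|_F^2=x+z\le(1-\kappa/2)F_t+2\nu.$$

The same argument applies to $(G_{t+1},Z_t)$. Thus, until an equitable pair is recorded,

$$F_t\le(1-\kappa/2)^tF_0+4\nu/\kappa.$$

If none is recorded, the last pair has error at most $C\nu$. Otherwise the first equitable pair has error at most $C\max(F_0,\nu)$. That error is either at most $C\nu$, or at most $\Lambda W$ and hence at most $\mathrm{Eq}$. In all cases some recorded pair has error at most $C\nu+\mathrm{Eq}$.

Write $X'=M+E'$. For every recorded pair,

$$\|GX'Z-M\|_F^2=\|M-GMZ\|_F^2+\|GE'Z\|_F^2.$$

The last term is a sum of at most $KL$ squares of independent variables of type $(s,b)$. The row bound of Lemma 6 makes it at most $C\ell^4(s^2KL+b^2)$ with high probability.

Likewise, the inner product of $X''-M$ with each normalized difference of candidates is at most $\eta=C\ell(s+b)$ in absolute value. If the selected and best candidates have Frobenius errors $e$ and $e_*$, then $e^2\le e_*^2+2\eta(e+e_*)$. Thus $e^2\le3e_*^2+8\eta^2$. Since $b^2\le C\ell^2\sigma^2n$, this proves (5). □

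### B. Proof of Theorem 2

From now on, constants may depend on $r,\alpha,\delta$, and $n$ is large. Call a level $h$ *admissible* if $\ell^2\le N_h\le n/\ell^2$. Let $h_-,h_+$ be the smallest and largest such levels.

Let $k(j,j')$ be the first level at which $v_j,v_{j'}$ lie in different cubes, and use the same notation for rows. The oscillation bound gives

$$\|m_j-m_{j'}\|_\infty\le C\theta^{k(j,j')}.\tag{9}$$

*Lemma 8:* With probability $1-e^{-c\ell^2}$, the following hold for both rows and columns.

1) Every cube of admissible level contains between half and twice its expected number of points.
2) Points in different cubes of admissible level $h$ have $\operatorname{dist}\ge\delta\theta^h/2$.
3) The doubling constant is at most $C\ell^4$.

*Proof:* Part 1 is the Chernoff bound.

For part 2, fix two such columns and condition on everything except $\xi_h$. On each row cube, their difference receives an independent shift equal to $2\delta\theta^h$, $0$ or $-2\delta\theta^h$, with probabilities $\frac14,\frac12,\frac14$. At least one of the two nonzero shifts gives mean square at least $4\delta^2\theta^{2h}$ on that cube. Except with probability $e^{-cN_h}$, at least $N_h/8$ cubes receive such a shift. Now use part 1 and a union bound.

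For part 3, first divide any subset among the $O(\ell^2)$ cubes of level $h_-$. For each part, let $h$ be the largest admissible level at which it lies in one cube. If $h=h_+$, it has $O(\ell^2)$ points. Otherwise its diameter is at least $\delta\theta^{h+1}/2$. By (9), a bounded number of subcubes then divide it into sets of at most half that diameter. □

Given $G,Z$, draw independent pairs $(i,i')$ and $(j,j')$ with probabilities $G_{ii'}/d$ and $Z_{jj'}/n$. Write $\mathsf E,\mathsf P$ for this distribution. Put $x=m_j-m_{j'}$ and

$$g_k=\mathsf P(k(i,i')>k),\qquad q_k=\mathsf P(k(j,j')=k).$$

*Lemma 9:* Fix $t>0$. With probability $1-e^{-c\ell^2}$, simultaneously for all admissible $k$ and all $G,Z$,

$$\mathsf E\big[\mathbf 1_{k(j,j')=k}\|Gx\|^2/d\big]\ge\theta^{2k}(2\delta^2g_kq_k-t).\tag{10}$$

*Proof:* Condition on everything except $\xi_k$, with Lemma 8(1) in force. For probability matrices $\pi,\pi'$ with uniform marginals, define

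$$\Phi(\pi,\pi')=\sum\pi_{ii'}\pi'_{jj'}\mathbf 1_{k(j,j')=k}(M_{ij}-M_{ij'})(M_{i'j}-M_{i'j'}).$$

The left side of (10) is $\Phi(G/d,Z/n)$. When $k(j,j')=k$, the vector $x$ has covariance $2\delta^2\theta^{2k}\sum_I\mathbf 1_I\mathbf 1_I^T$, where $I$ ranges over level-$k$ row cubes. Hence, for each fixed $G,Z$,

$$\mathbb E\Phi(G/d,Z/n)\ge2\delta^2\theta^{2k}g_kq_k.$$

It remains to control $\Phi-\mathbb E\Phi$ uniformly. Move each latent point to the center of its level-$(k+m)$ cube, and call the resulting form $\Phi^*$. By (9) and the oscillation bound, $|\Phi-\Phi^*|\le C\theta^{2k+m}$. For a large constant $m$, this is at most $t\theta^{2k}/4$.

The form $\Phi^*-\mathbb E\Phi^*$ is bilinear in the couplings induced on level-$(k+m)$ cubes. Its extrema therefore occur at vertices of two transportation polytopes. Each vertex is determined by its support, which is a forest. So there are at most $\exp(CN_{k+m}\log N_{k+m})$ pairs of vertices.

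Changing one of the $N_k^2$ signs affects terms of total weight at most $16/N_k^2$. It changes $\Phi^*$ by at most $C\theta^{2k}/N_k^2$. McDiarmid's inequality bounds the probability of a deviation $t\theta^{2k}/2$ by $2\exp(-ct^2N_k^2)$. Since $N_k\ge\ell^2$, a union bound finishes the proof. □

*Lemma 10:* There is a constant $\kappa>0$ such that, with probability $1-e^{-c\ell^2}$, no $\kappa$-equitable pair has

$$2\varepsilon^2\le\|M-GMZ\|_F^2/(nd)\le\ell^{-9}.$$

*Proof:* Assume Lemmas 8 and 9, with $t$ chosen below. Take any pair with error in this range. Let $\varphi nd$ be the larger of $\|M-GM\|_F^2$ and $\|M-MZ\|_F^2$. By symmetry, suppose it is the latter.

By (8), the error lies between $\varphi nd$ and $2\varphi nd$, so $\varepsilon^2\le\varphi\le\ell^{-9}$. By (1) and (8), it suffices to prove

$$\mathsf E\|Gx\|^2/d\ge c\varphi.\tag{11}$$

Choose $k_0$ with $\theta^{2k_0+2}<\varphi\le\theta^{2k_0}$. Since $\varepsilon^2\ge n^{-2\beta/(\beta+1)}$ and $\beta\le1$, every level within a fixed distance of $k_0$ is admissible.

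For a pair of rows or columns, put $w=\theta^{\max(k(\cdot,\cdot),h_-)}$. Lemma 8(2) and $\theta^{2h_+}\le\varphi$ give

$$w^2\le C\operatorname{dist}^2+\varphi,\qquad\text{so}\qquad\mathsf Ew(i,i')^2\le C\varphi.\tag{12}$$

*Distant columns survive averaging.* Fix $j,j'$. If $k(i,i')>h_-$, then $|x_i-x_{i'}|\le Cw(i,i')$. Otherwise $|x_i-x_{i'}|\le2\|x\|_\infty\theta^{-h_-}w(i,i')$. By (9), we also have $\|x\|_\infty\le C\theta^{-h_-}w(j,j')$. Therefore (1) and (12) give

$$\begin{aligned}\|(I-G)x\|^2/d&\le C\varphi+C\varphi\theta^{-4h_-}\big(\operatorname{dist}(j,j')^2+\varphi\big)\\&\le C_1\varphi+\tfrac14\operatorname{dist}(j,j')^2.\end{aligned}$$

The last step uses $\theta^{-4h_-}\le C\ell^8$. Call the pair distant if $\operatorname{dist}(j,j')^2\ge4C_1\varphi$. Every distant pair satisfies $\|Gx\|^2/d\ge\frac12\operatorname{dist}(j,j')^2$.

We have $\mathsf E\operatorname{dist}(j,j')^2=2\varphi$. If distant pairs contribute at least $\varphi/2$ to this expectation, then (11) follows.

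*Columns at the current scale.* Otherwise, pairs with $\varphi<\operatorname{dist}(j,j')^2<4C_1\varphi$ contribute at least $\varphi/2$. They thus have probability at least $1/(8C_1)$. By (9) and (12), they satisfy $|k(j,j')-k_0|\le C$. Hence $q_k\ge c_1$ for some $k$ within a constant of $k_0$.

Take $h=k-m'$ for a large constant $m'$. Markov's inequality and (12) give $g_h\ge1/2$. Since $g_h=d^{-1}\sum_I\|G\mathbf 1_I\|^2$, summed over level-$h$ cubes, Cauchy–Schwarz gives $g_{h+1}\ge2^{-r}g_h$. Iterating gives $g_k\ge c_2$.

The constants $c_1,c_2$ do not depend on $t$. Taking $t=\delta^2c_1c_2$ in (10) proves (11). □

*Proof of Theorem 2:* The dyadic partitions show that $\mathrm{OPT}_{J,J}\le CJ^{-2\beta}nd$. For our choice of $K$, the first two terms of (5) are therefore at most $\ell^C\varepsilon^2nd$.

Let $C'$ be sufficiently large. If $\varepsilon^2\ge\ell^{-C'}$, use $\mathrm{Eq}\le nd$. Otherwise take $J$ to be a large power of $\ell$, chosen before $C'$. Then $J\le K$ and $\Lambda W\le\ell^{-9}nd$. Lemma 10 gives $\mathrm{Eq}\le2\varepsilon^2nd$, which proves part 1.

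For part 2 we use the two-point bound. If two equally likely Gaussian means are at distance $O(\sigma)$, a quantity that differs by $\Delta$ between them has Bayes risk at least $c\Delta^2$.

First take the least $k$ with $\theta^{2k}nd/N_k^2\le\sigma^2$. This level is admissible. To estimate $M_{ij}$, reveal everything except its level-$k$ sign. Under Lemma 8(1), the two possible matrices are at distance $O(\sigma)$. The risk per entry is thus at least $c\theta^{2k}\ge c(\sigma^2/n^2)^{\beta/(\beta+1)}$.

Next take the least $k\ge1$ with $\theta^{2k}d\le\sigma^2$. To estimate $m_j$, reveal everything except the $k$th binary digit of the first coordinate of $v_j$. The two possible columns are at distance $O(\sigma)$, and their expected squared distance is at least $2\delta^2\theta^{2k}d$. The risk per entry is thus at least $c\sigma^2/d$. □

### C. Proof of Theorem 4

*Lemma 11:* Let $B\in\mathbb R^{d\times n}$ with $d\ge2n$. Let $Y=OB+E$, where $O$ is Haar orthogonal and $E$ is independent standard Gaussian noise. For every vector $y$,

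$$\mathbb E\big\|\mathbb E[O\mid Y]\,y\big\|^2\le\frac4{d^2}\big(\|BB^Ty\|^2+d\|B^Ty\|^2\big).$$

*Proof:* Express $O$ in the singular bases of $YB^T$, whose singular values $a_i$ vanish for $i>n$. The posterior density is proportional to $\exp(\sum a_iO_{ii})$. By sign symmetries, its mean is diagonal and vanishes for $i>n$.

For $i\le n$, condition on the other columns among the first $n$. Column $i$ then follows a von Mises–Fisher law in dimension $m=d-n+1$, with concentration $a\le a_i$. Its mean has length $I_{m/2}(a)/I_{m/2-1}(a)$, which is at most $a/m$ by termwise comparison of the Bessel series.

Thus the $i$th diagonal entry of the posterior mean has absolute value at most $2a_i/d$. Consequently $\|\mathbb E[O\mid Y]y\|\le(2/d)\|YB^Ty\|$. Square and take expectations. □

*Proof of Theorem 4:* Write $M^{\ge h}$ for the contribution of levels at least $h$, and use similar notation for other ranges.

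At level $h'$, the sign matrix on occupied cubes has squared norm $O(\min(N_{h'},n)+\ell^2)$ with high probability. Each cube holds $O(n/N_{h'}+\ell^2)$ points. Sum over levels, using the trivial bound beyond level $C\ell$. With probability $1-o(1)$, Lemma 8 holds and

$$\|M^{\ge h}\|^2\le\ell^C\theta^{2h}nd/N_h\qquad(h\le h_+).\tag{13}$$

Call this event $\mathcal A$. Let $h_0$ be the largest level with $N_{h_0}^{2\beta+1}\le\Gamma$. Then $\Gamma\theta^{2h_0}\asymp N_{h_0}$.

*Denoising.* A one-sided denoiser has the same risk at every $OM$. Its risk at $M$ is therefore at least the Bayes risk for Haar $O$. Apply Lemma 11 to the left singular vectors of $M/\sigma$. This shows that the Bayes risk is at least

$$\tfrac12\sum_{i:\ s_i(M)^2\le\sigma^2d/16}s_i(M)^2.$$

Since $M^{\le h_0}$ has rank at most $N_{h_0}$, the number of omitted singular values is at most

$$N_{h_0}+16\|M^{>h_0}\|_F^2/(\sigma^2d)\le CN_{h_0}.$$

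Choose $k$ with $N_k\asymp\ell^{C'}N_{h_0}$, where $C'$ is large. Let $P$ average the columns over level-$(k-1)$ cubes. The singular values of $M$ dominate those of $M(I-P)=M^{\ge k}(I-P)$.

On $\mathcal A$, Lemma 8 and (1) show that this matrix has squared Frobenius norm at least $c\theta^{2k}nd$. By (13), its largest $CN_{h_0}$ singular values account for at most half of that amount. The risk is therefore at least $c\theta^{2k}nd$, which proves part 1.

*Clustering.* Let $k$ be the least level with $N_k^{2\beta+1}\ge\ell^{C'}\Gamma N_{h_0}$. Since $\Gamma\le n^\beta$, we have $N_k\le\ell^C\sqrt n$, so $k$ is admissible. Moreover,

$$\theta^{2k}\ge\ell^{-C}\,\Gamma^{-1+1/(2\beta+1)^2}.\tag{14}$$

Fix $j$. Let the reference matrix be $M$ with column $j$ replaced by $M^{<k}e_j$. We show that the rule behaves almost identically on these two matrices.

Put $y=M^{\ge k}e_j/\sigma$. Let $\Pi$ project onto the span of $M^{<k}e_j$ and the indicators of level-$h_0$ row cubes. Its kernel has dimension at least $d/2\ge2n$. Applying a Haar rotation $O$ of that kernel to the data does not change the output law.

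After this rotation, the components in the range of $\Pi$ contribute $\|\Pi y\|^2/2$ to the Kullback–Leibler divergence from the reference. In the kernel, column $j$ is $O(I-\Pi)y$ plus standard noise, whereas the reference column is pure noise.

By the I-MMSE identity [10], conditionally on the other columns, the kernel contributes

$$\tfrac12\int_0^1\mathbb E\big\|\mathbb E[O\mid Y_t](I-\Pi)y\big\|^2dt.$$

Here $Y_t=OB_t+E$, and $B_t$ is $B=(I-\Pi)M/\sigma$ with column $j$ multiplied by $\sqrt t$. Lemma 11 now gives

$$\mathrm{KL}\le\tfrac12\|\Pi y\|^2+Cd^{-2}(\|B\|^2+d)\|B^Ty\|^2.\tag{15}$$

Put $\chi=\Gamma\theta^{2k}/N_k$. Condition on the levels below $k$ and on latent points satisfying Lemma 8(1). Then $\Pi$ is fixed, and $y$ is centered with covariance at most $C\chi I$. Hence $\mathbb E\|\Pi y\|^2\le CN_{h_0}\chi$.

Levels up to $h_0$ do not contribute to $B$. The levels strictly between $h_0$ and $k$ contribute a fixed matrix of squared Frobenius norm at most $CdN_{h_0}$. Their contribution to $B^Ty$ thus has expected squared norm at most $CdN_{h_0}\chi$.

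On $\mathcal A$, (13) bounds the squared contribution of the remaining levels by

$$\ell^Cd\chi\|y\|^2\le\ell^CdN_{h_0}\chi.$$

It also gives $\|B\|^2\le\ell^Cd$. Substituting in (15) yields

$$\mathbb E[\mathbf 1_{\mathcal A}\mathrm{KL}]\le\ell^CN_{h_0}\chi=o(1)$$

when $C'$ is large. By Pinsker's inequality, the expected total variation between the two output laws is $o(1)$.

Call $j$ successful if more than half of the other members of its cell share its level-$k$ cube. Flip the $k$th binary digit of the first coordinate of $v_j$. This preserves the model's law and the reference matrix, but no output makes $j$ successful for both values of the digit. Hence $j$ is successful with probability at most $1/2+o(1)$.

There are at most $n/4$ singleton cells. So in expectation at least $(1/4-o(1))n$ columns are neither successful nor alone in their cell. On $\mathcal A$, each contributes at least $c\theta^{2k}d$ to (1), by Lemma 8(2). Now (14) proves part 2. □

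### D. Proof of Theorem 5

Rescale so that $\sigma=1$, and put $\zeta=\widetilde M-GMZ$. The entries of $\zeta$ are centered, and $\mathbb E\|\zeta\|_F^2=\|H\|_F^2$.

Fix an entry $e_0$. By [19, Theorem 2.2], the least mean squared error of a degree-$p$ polynomial for $\zeta_{e_0}$ is at least

$$\mathbb E\zeta_{e_0}^2-\sum_{m=1}^p\frac1{m!}\sum_{e_1,\dots,e_m}\operatorname{cum}(\zeta_{e_0},\dots,\zeta_{e_m})^2.\tag{16}$$

A cumulant vanishes unless three conditions hold.

1) Every block occurs an even number of times, by symmetry of the signs $c_{aa'}$. In particular, $m+1=2t$ for some $t$.
2) No row or column occurs exactly once. Otherwise every mixed moment containing that entry vanishes, because $GH=0$ and $HZ=0$.
3) The blocks that occur form a connected bipartite graph on the cells. Otherwise the variables divide into two independent families.

Such a sequence uses at most $t$ blocks, and hence at most $t+1$ cells. It also uses at most $t$ rows and $t$ columns. The entry $e_0$ fixes two cells, one row and one column.

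There are at most $(2t)^{8t}$ patterns of coincidences among rows, columns and their cells. Each pattern has at most

$$K^{t-1}(d/K)^{t-1}(n/K)^{t-1}=(nd/K)^{t-1}$$

labelings. The moment–cumulant formula bounds each cumulant by $(2t)^{2t}\lambda^{2t}$ in absolute value. The subtracted sum in (16) is therefore at most

$$\lambda^4\sum_{2\le2t\le p+1}(2t)^{12t}(\lambda^4nd/K)^{t-1}\le\lambda^4\Big(2^{12}+\sum_{t\ge2}4^{1-t}\Big)\le2^{13}\lambda^4.$$

Summing over $e_0$ and restoring $\sigma$ completes the proof. □
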